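# Polylogarithmically Many Potential Winner Bids in Combinatorial Auctions with Random Bundles and Arbitrary Unit Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**: We consider a revenue maximizing open-cry auction of a fixed number $d$ of items, with $N$ units of each, and ask how many bids must be retained because they may still win. In the worst case, one bid is needed for each of the $(N+1)^d-1$ nonempty bundles. Suppose instead that every bid carries its own arbitrary unit price for each item, and that the all-or-nothing bundles are then drawn independently from near-uniform distributions on $\{0,\dots,N\}^d$. We show that the expected number of potential winner bids is $O(\log^{2d+1}N)$, however many bids arrive, and that this order is attained. An online filter of this size retains all of them with high probability and spends $O(\log^{d+1}N)$ operations per bid. The bound persists when each bidder places a bounded number of mutually exclusive bids and $O(\log N)$ bidders retract. We also treat smaller bundles and more retractions, up to logarithmic factors.

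## 1. INTRODUCTION

An open-cry auction may receive far more bids than it can fill. The auctioneer would like to dismiss most of them on arrival, which saves memory and tells their owners to bid again. Losing at present is not a sufficient reason for dismissal, since a later bid can change which bundles fit together. The difficulty grows when several items are on sale, because the supply left over by later bids is then a vector.

We refer the reader to Cramton, Shoham and Steinberg (2006) for background on combinatorial auctions. Our starting point is the work of Bassamboo, Gupta and Juneja (2001) on $N$ units of one item. They showed that at most $N$ bids are *potential winners*. For the greedy rule, with near-uniform random quantities of order $N^\alpha$, they found the expected number to be $\Theta(N^{1-\alpha})+O(\log N)$. They left open the extension to several items, to retractions and to more general bidder preferences. Adomavicius and Gupta (2005) and Adomavicius, Gupta and Yang (2019, 2022) later developed exact methods for tracking such "live" bids through sub-auctions, with both independent and mutually exclusive bids. With $d$ items there are $(N+1)^d$ possible supplies to track, and in the worst case every nonzero one contributes a potential winner.

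In this paper we show that this worst case is very far from typical. We use the multi-item version of the probabilistic assumption of Bassamboo et al., but the revenue maximizing (knapsack) rule in place of the greedy rule. Unit prices are arbitrary and are fixed first. Bundles are then drawn independently and near-uniformly from $\{0,\dots,U\}^d$, where $U\le N$. Each bidder may place a bounded number of mutually exclusive bids, and up to $k$ bidders may retract. For fixed $d$ we prove that the expected number of potential winners is

$$O\big((N/U+k+\log U)\log^{2d}U\big),$$

whatever the number of bids. We also prove that it can be $\Omega(N/U+k+\log^{2d+1}U)$. For $U=N$ and $k=O(\log N)$ the exact order is therefore $\log^{2d+1}N$. For $U=N^\alpha$ and $k=0$ it is $N^{1-\alpha}$ up to logarithmic factors, so the number of items does not affect the exponent. The upper bound comes with an online filter that compares price vectors and never solves a knapsack problem.

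Two obstacles have to be overcome. First, with several items there is no ranking of bids by price, and possibly no bid has better prices than any other. We replace rank by a geometric notion of depth. Second, the bids that could replace a given winner may be winners themselves. We show that many of them could then be replaced together by larger bids, and we repeat this argument until the supply is exceeded.

There is a substantial literature on random knapsack problems. Goldberg and Marchetti-Spaccamela (1984), Dyer and Frieze (1989) and Borst, Dadush and Mikulincer (2023) study one prescribed supply and random profits. Beier and Vöcking (2004) treat all capacities of a single constraint, with bounds polynomial in the number of bids. Our bound covers all supply vectors at once and does not depend on the number of bids. Some of our tools have known antecedents:

- Growing a random set of subset sums step by step is due to Lueker (1998). Multidimensional versions appear in Becchetti et al. (2022) and Borst et al. (2023).
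- Exchanging sets of equal total weight underlies the single-constraint proximity results of Bringmann (2024), Jin (2024) and Pawlewicz (2026).
- Lemma 1 uses a labelling argument in the style of Erdős and Szekeres (1935), and Lemma 3 is an elementary instance of the homogeneous subset principle of Alon et al. (2005).

We prove the versions that we need.

Section 2 describes the auction. Section 3 introduces the filter, and Section 4 states the two theorems. Section 5 discusses practical issues and the role of the assumptions, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. COMBINATORIAL OPEN-CRY AUCTION: AN OVERVIEW

### 2.1 Bids and the knapsack rule

There are $d$ items with $N$ units of each. Let $S$ be the set of bids received so far, numbered in order of arrival. A bid $b$ asks for a bundle $Q(b)\in\{0,\dots,U\}^d$, where $2\le U\le N$. It has a vector $p_b\in\mathbb R^d_{\ge0}$ of unit prices and offers $p_b\cdot Q(b)$ for the whole bundle. A bidder places at most $r$ bids, of which at most one may win. Distinct bids of one bidder are called *siblings*. Inequalities between vectors are coordinatewise, and $\mathbf 1$ denotes the all-ones vector.

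An *allocation* is a set of bids containing no siblings. Its *total* is the sum of its bundles. For a supply vector $q$, let $W(S,q)$ be the allocation of greatest revenue among those with total at most $q$. Between two allocations of equal revenue we prefer the one that does not contain the latest bid of their symmetric difference. In particular, a bid for the zero bundle never wins.

### 2.2 Potential winner bids

A *scenario* is a pair $(F,q)$, where $F$ is a set of at most $k$ bidders and $0\le q\le N\mathbf 1$. Its *winners* are the bids of $W(S-F,q)$, where $S-F$ omits the bids of the bidders in $F$. Put

$$G_k(S)=\bigcup_{(F,q)}W(S-F,q).$$

For $d=r=1$ and $k=0$ this is the Refined Filter Structure of Bassamboo et al. (2001). The next proposition extends their observation that it consists exactly of the potential winners.

**Proposition 1** *Suppose that all later bids come from new bidders and that at most $k$ bidders of $S$ retract. Then the final winners are unchanged if $S$ is replaced by any subset containing $G_k(S)$. Conversely, each bid of $G_k(S)$ wins in some such continuation.*

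**Proof**: Allocations are compared by revenue and then by $-\sum_b 2^b$, and both quantities are additive. Hence, if the final winners that belong to $S$ have total $q$ and $F$ retracts, those winners form $W(S-F,q)$. A best allocation remains best when other bids are dropped. For the converse, let $F$ retract and let new bidders offer very high prices for bundles with total $N\mathbf 1-q$. □

Without further assumptions $G_k(S)$ can be large. Let $U=N$, and let a separate bidder offer $\|q\|_1^2$ for each nonzero bundle $q$. Each of these $(N+1)^d-1$ bids wins alone when the supply equals its bundle.

## 3. IDENTIFYING THE SET OF POTENTIAL WINNERS

An example shows how a bid can be displaced by bids whose prices are not uniformly better. Let $d=2$, and let $b$ ask for $(10,10)$ at prices $(5,5)$. Let $b'$ ask for $(8,2)$ at prices $(7,2)$, and let $b''$ ask for $(2,8)$ at prices $(2,7)$. Either of $b'$ and $b''$ would pay less than $b$ for the bundle $(10,10)$. Together, however, they take exactly that bundle and pay 120 instead of 100, because each bundle leans towards the item its owner values more. We now formalize this situation.

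Say that $b'$ *beats $b$ on a vector $y$* if $(p_{b'}-p_b)\cdot y>0$, or if this product is zero and $b'$ arrived before $b$. Put

$$\rho=\frac1{40(d+1)},\qquad A=2^{d+2}(d+2).$$

A *view* is a linear map $\varphi:\mathbb R^d\to\mathbb R^f$ with $1\le f\le d+1$. In a given view, $b'$ *beats $b$ near* $u\in\mathbb R^f$ if the following holds for every $y$ with $\|y-u\|_\infty\le4\rho$: the product $(\varphi(p_{b'})-\varphi(p_b))\cdot y$ is positive, or it is zero and $b'$ arrived before $b$.

A *pattern* is one of the sets $\{\mathbf 1\}$ or $\{\mathbf 1+e_i/4,\ \mathbf 1-e_i/4\}$ in $\mathbb R^f$, where $e_i$ is a unit coordinate vector. Its members are called *centres*. A bid $b$ is *$m$-covered* in a set of bids if, for some pattern, each centre $u$ of the pattern has at least $m$ bids of the set that beat $b$ near $u$.

**Lemma 1** *In any view, and for any integer $m\ge1$, all but at most $Am$ bids of a set are $m$-covered in that set.*

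**Proof**: Take two bids. If their images under $\varphi$ coincide, the earlier beats the later near $\mathbf 1$. Otherwise scale the difference of the images to a vector $w$ with $\|w\|_\infty=1$. Moving $y$ by at most $4\rho$ in each coordinate changes $w\cdot y$ by at most $1/10$. So if $|w\cdot\mathbf 1|\ge1/8$, one bid beats the other near $\mathbf 1$. If not, choose $i$ with $|w_i|=1$. The numbers $w\cdot(\mathbf 1\pm e_i/4)$ have opposite signs and modulus above $1/8$. Hence one bid beats the other near $\mathbf 1+e_i/4$ and is beaten by it near $\mathbf 1-e_i/4$.

A bid that is not $m$-covered is beaten near $\mathbf 1$ by fewer than $m$ bids. For each $i$ there is also a sign $s_i$ such that it is beaten near $\mathbf 1+s_ie_i/4$ by fewer than $m$ bids. Label the bid by $(s_1,\dots,s_f)$. Among $t$ bids with the same label, every pair has one member beating the other near one of these $f+1$ centres. Thus $\binom t2\le t(f+1)(m-1)$, which gives $t\le2(f+1)m$. There are $2^f$ labels. □

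### 3.1 Maintaining the filter

The filter has two integer parameters, $\Lambda$ and $m$. We sort nonzero bundles into *classes* as follows. A coordinate below $\Lambda$ is recorded exactly. For any other coordinate $i$ we record the number $\sigma_i=\Lambda(1+\rho)^j$, with $j\ge0$ an integer, for which the coordinate lies in $[\sigma_i,(1+\rho)\sigma_i)$.

Let $J$ be the set of coordinates of the second kind, and put $\sigma_i=0$ outside $J$. Let $q^0$ be the vector of exactly recorded coordinates, with zeros on $J$. The class has two views,

$$\varphi(p)=\big(p\cdot q^0,\ (\rho\sigma_ip_i/2)_{i\in J}\big),\qquad \psi_\sigma(p)=(\sigma_ip_i)_{i\in J}.$$

The second view is omitted when $J$ is empty. The filter keeps one list for each class and handles an arriving bid $b$ as follows:

```
if (Q(b) = 0) reject b;
else {
   add b to the list of the class of Q(b);
   if (the list has more than 2Am bids)
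      reject one bid that is m-covered in the list in each view of the class;
}
```

By Lemma 1 there is always a bid that can be rejected. For each stored bid, view and centre, we keep the number of bids in its list that beat it. For fixed $d$, an arrival updates these counts in $O(m)$ arithmetic operations. The filter never holds more than $O(m(\Lambda+\log U)^d)$ bids.

## 4. EXPECTED NUMBER OF POTENTIAL WINNER BIDS

Let $V=(U+1)^d$ be the number of bundles, and put

$$\ell=\lceil\log_2V\rceil+1,\qquad L=N/U+k+\ell .$$

The following is the multi-item form of Assumption 4 of Bassamboo et al. (2001).

**Assumption 1** *The number of bids, their owners, their order of arrival and their price vectors are arbitrary but not random. The bundles are independent, and there are constants $0<\beta\le1\le\gamma$ such that*

$$\beta/V\le P(Q(b)=q)\le\gamma/V\quad\text{for all bids } b \text{ and all } q\in\{0,\dots,U\}^d.$$

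The bundles need not be identically distributed. The retractions and the later bids may depend on everything that has been drawn, since $G_k(S)$ accounts for all scenarios.

**Theorem 1** *Fix $d,r,\beta,\gamma$ and $a>0$, and let Assumption 1 hold. There are choices $\Lambda=O(\ell)$ and $m=O(L\ell^d)$, depending only on these constants and on $N,U,k$, with the following properties. The filter holds $O(L\ell^{2d})$ bids and spends $O(L\ell^d)$ operations per bid. After processing $S$, it contains all of $G_k(S)$ with probability at least $1-\exp(-aL)\ge1-N^{-a}$.*

**Theorem 2** *Fix $d,r,\beta,\gamma$. Under Assumption 1,*

$$E|G_k(S)|=O\big((N/U+k+\log U)\log^{2d}U\big).$$

*If moreover every bidder places one bid, every price vector is $\mathbf 1$, and $|S|\ge N/U+k+\sqrt U$, then*

$$E|G_k(S)|=\Omega\big(N/U+k+\log^{2d+1}U\big).$$

The two bounds have the same order whenever $N/U+k=O(\log U)$. Both theorems are proved in the Appendix.

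The exponent $2d+1$ arises as follows. To hit a given bundle exactly we use $\ell$ bids, each about $\ell$ times smaller in every coordinate. Such bids are about $\ell^d$ times rarer than bids of the original size, and a constant multiple of $\ell$ of them suffices. So about $\ell^{d+1}$ bids survive in each class, and there are about $\ell^d$ classes.

## 5. DISCUSSION OF SOME PRACTICAL ISSUES

### 5.1 Winners and payments

Let $U=N$ and $k=O(\log N)$. When bidding closes, the usual dynamic program over supply vectors can be run on the retained bids. Under Assumption 1, an auction with $n$ bids is thus solved exactly, with high probability, in one pass and $O(n\log^{d+1}N+N^d\log^{2d+1}N)$ operations.

Vickrey payments require the optimum with one further bidder removed. Running the filter with $k+1$ in place of $k$ preserves these values as well. A bidder who revises her bids counts as one retraction followed by a new arrival.

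### 5.2 The role of the assumptions

Neither part of Assumption 1 can simply be dropped. The example in Section 2.2 shows what happens if unit prices may depend on the bundle. Some probability of small bundles is also needed. Suppose that all coordinates are uniform on the integers in $(N/2,N]$ and all price vectors are $\mathbf 1$. Then the first bid for each bundle is a potential winner, and there are eventually $\Theta(N^d)$ of these.

The constants in our proofs grow very quickly with $d$, so the results are asymptotic statements for a fixed number of items.

## 6. CONCLUSION AND FURTHER RESEARCH AREAS

For a fixed number of items, independent near-uniform bundles reduce the number of potential winners from order $N^d$ to order $\log^{2d+1}N$, whatever the bidders' unit prices. The same bound tolerates a bounded number of exclusive bids per bidder and logarithmically many retractions. A filter that only compares price vectors attains it.

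Several questions remain. Our bounds differ by logarithmic factors when $N/U+k$ is much larger than $\log U$. The right dependence on $d$ and $r$ is unknown. It would also be useful to know whether the retained bids can be optimized in time much smaller than $N^d$.

## 7. APPENDIX

Constants depend only on $d,r,\beta,\gamma$, except that the final choice of $m$ also depends on $a$. We use two Chernoff bounds.

- A sum of independent variables in $[0,r]$ with mean at most $M$ is at least $2M$ with probability at most $\exp(-M/(3r))$.
- A sum of independent indicators with mean at least $M$ is at most $M/2$ with probability at most $\exp(-M/8)$.

A *pool* is a non-random set of bids. The *mass* of a pool $\Pi$ on a set $B$ of bundles is $\mu(\Pi,B)=|\Pi||B|/V$. The expected number of bids of $\Pi$ with bundles in $B$ lies between $\beta\mu(\Pi,B)$ and $\gamma\mu(\Pi,B)$.

For a nonnegative integer vector $\tau$, let

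$$B(\tau)=\{y\in\mathbb Z^d:\ |y_i-\tau_i/\ell|\le\rho\tau_i/\ell\ \text{ for all } i\}.$$

A *realization* of $\tau$ is a set of $\ell$ bids with bundles in $B(\tau)$ and total $\tau$. In a given scenario, a bid is *free* if its owner neither retracts nor wins.

### 7.1 Exchanges

**Lemma 2** *In a scenario, let $Y$ be a nonempty set of winners and $Y'$ a nonempty set of free bids with distinct owners. There are no vectors $y_{bb'}$, for $b\in Y$ and $b'\in Y'$, such that*

$$\sum_{b'}y_{bb'}=Q(b),\qquad\sum_b y_{bb'}=Q(b'),\qquad b'\text{ beats }b\text{ on }y_{bb'}.$$

**Proof**: Otherwise, replacing $Y$ by $Y'$ gives an allocation with the same total. The revenue changes by $\sum_{b,b'}(p_{b'}-p_b)\cdot y_{bb'}\ge0$. If the change is zero, every bid of $Y'$ precedes every bid of $Y$. In both cases the new allocation is preferred. □

**Lemma 3** *For each $\theta\in(0,1)$ there is $c>0$, depending only on $\theta$ and $d$, with the following property. In any view, a pool $\Pi$ with $|\Pi|\ge1/c$ can be partitioned into at most $1/c$ cells and a remainder of at most $\theta|\Pi|$ bids. Each cell has a pattern. For each centre $u$ of that pattern there is a pool of at least $c|\Pi|$ bids, each of which beats every bid of the cell near $u$.*

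**Proof**: While more than $\theta|\Pi|$ bids remain, divide them into $A+1$ nearly equal parts. Each corner $y$ of each cube $\{y:\|y-u\|_\infty\le4\rho\}$, with $u$ a centre, orders the bids by $\varphi(p_b)\cdot y$. In a tie the earlier bid is placed higher.

Given a corner and two parts, keep the upper half of the part with the higher median and the lower half of the other, including the medians. One part then lies entirely above the other. Do this for all corners and all pairs of parts. The number of halvings is bounded, so each part retains at least $c|\Pi|$ bids for a suitable $c$.

Choose one representative from each part. By Lemma 1, one representative is 1-covered by the others. For a fixed pair of bids, the set of $y$ for which the first is placed higher is convex. Hence beating near $u$ is decided by the corners, and it extends from representatives to their whole parts. Take the covered representative's part as a cell, and the parts of the covering representatives as its pools. Remove only the cell from the remaining bids and repeat. □

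**Lemma 4** *Let $\sigma\ge0$ have nonempty support $J$, and let $Y$ be a set of $t$ bids with $t\sigma_i\ge2/\rho$ for $i\in J$. For $b\in Y$ let $z_b$ be an integer vector with $(1-\rho)\sigma\le z_b\le(1+\rho)\sigma$. Let $\{u^1,\dots,u^h\}$ be a pattern in $\mathbb R^J$. Then there are integer vectors $\tau^1,\dots,\tau^h$ with sum $\sum_bz_b$, with $t\sigma/4\le\tau^j\le2t\sigma$, and with disjoint sets $B(\tau^j)$, for which the following holds.*

*Suppose that, for each $j$, the set $Y_j$ realizes $\tau^j$, and every bid of $Y_j$ beats every bid of $Y$ near $u^j$ in the view $\psi_\sigma$. Then there are vectors $y_{bb'}$, for $b\in Y$ and $b'\in\bigcup_jY_j$, such that $\sum_{b'}y_{bb'}=z_b$, $\sum_by_{bb'}=Q(b')$, and $b'$ beats $b$ on $y_{bb'}$.*

**Proof**: Let $\tau=\sum_bz_b$. If $h=1$, put $\tau^1=\tau$. If the centres are $u^1=\mathbf 1+e_i/4$ and $u^2=\mathbf 1-e_i/4$, put $\tau^1=\lfloor\tau/2+t\sigma_ie_i/8\rfloor$ and $\tau^2=\tau-\tau^1$. Define

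$$z_b^j=\frac{z_b}h+\frac{\tau^j-\tau/h}t .$$

Then $\sum_jz_b^j=z_b$ and $\sum_bz_b^j=\tau^j$. All these vectors vanish outside $J$.

Below, division by $\sigma$ is coordinatewise on $J$, and distances are in the maximum norm. The vector $hz_b^j/\sigma$ is within $2\rho$ of $u^j$. One $\rho$ comes from $z_b$, and rounding contributes at most $2/(t\min_{l\in J}\sigma_l)\le\rho$. Averaging over $b$, the vector $h\tau^j/(t\sigma)$ is also within $2\rho$ of $u^j$. This gives the bounds on $\tau^j$. When $h=2$, the two sets $B(\tau^j)$ lie on opposite sides of $t\sigma_i/(2\ell)$ in coordinate $i$, so they are disjoint.

For $b'\in Y_j$ put

$$y_{bb'}=\frac{z_b^j}\ell+\frac{Q(b')-\tau^j/\ell}t .$$

The two sum conditions follow directly. After multiplication by $h\ell/\sigma$, the first term is within $2\rho$ of $u^j$ and the second has norm at most $\rho(5/4+2\rho)\le2\rho$. So $y=h\ell y_{bb'}/\sigma$ is within $4\rho$ of $u^j$. Since $\psi_\sigma(p)\cdot y=h\ell\,p\cdot y_{bb'}$ for all $p$, the bid $b'$ beats $b$ on $y_{bb'}$. □

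### 7.2 Exact subset sums that survive deletions

**Lemma 5** *There is a constant $\varepsilon\in(0,\beta/8]$ with the following property. Let $\tau\ne0$ be an integer vector whose nonzero coordinates lie in $[2\ell/\rho,\ \ell U/2]$. Let $\Pi$ be a pool with $\mu=\mu(\Pi,B(\tau))\ge\ell/\varepsilon$. With probability at least $1-\exp(-\varepsilon\mu)$, every set obtained from $\Pi$ by deleting at most $\varepsilon\mu$ bids contains a realization of $\tau$.*

**Proof**: Put $w_i=\lfloor\rho\tau_i/(2\ell)\rfloor$ and $D=\prod_i\{0,\dots,w_i\}$. For $0\le j\le\ell$ define the window $D_j=\lfloor j\tau/\ell\rfloor+D$. Then $0\in D_0$ and $\tau\in D_\ell$. If $\tau_i>0$ then $w_i+1\le\rho\tau_i/\ell$, so

$$D_{j+1}-D_j\subseteq B(\tau)\subseteq\{0,\dots,U\}^d .$$

Also $|B(\tau)|\le5^d|D|$.

Divide $\Pi$ into groups of $\lceil8V/(\beta|D|)\rceil$ bids, ignoring an incomplete group. For small $\varepsilon$ the number $g$ of groups is at least $c'\mu$, where $c'>0$ is a constant. Let $X$ be the number of bids of a group with bundles in $B(\tau)$. Its mean is at most $16\cdot5^d\gamma/\beta$, so $EX^2\le C'$ for a constant $C'$.

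Fix a subfamily of the groups and examine them in turn. We maintain a stage $j$ and a nonempty set $R\subseteq D_j$ with $|R|\ge\min(2^j,|D|/4)$. Every element of $R$ is the total of $j$ examined bids with bundles in $B(\tau)$. Initially $j=0$ and $R=\{0\}$.

Suppose $j<\ell-1$. Let $R'$ be the set of points of $D_{j+1}$ obtained by adding one bundle of the next group to a point of $R$. Each point of $D_{j+1}$ belongs to $R'$ with probability at least $1-\exp(-8|R|/|D|)$. Therefore

$$E|R'|\ge\min(4|R|,\ |D|/2)\ge|R|/2 .$$

Since $|R'|\le X|R|$, the Paley–Zygmund inequality gives $|R'|\ge\min(2|R|,|D|/4)$ with probability at least $1/(16C')$. In that event we call the group a success and move to stage $j+1$ with the set $R'$. Otherwise we discard the group.

At stage $\ell-1$ we have $|R|\ge|D|/4$, because $2^{\ell-1}\ge V$. A group now succeeds if one of its bundles lies in $\tau-R$, which has probability at least $1-\exp(-2)$. This completes a realization.

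Thus, conditionally on the past, each group succeeds with probability at least a constant $\kappa>0$, and $\ell$ successes suffice. For small $\varepsilon$ we have $\ell\le\kappa g/4$. A fixed subfamily of at least $g/2$ groups then fails with probability at most $\exp(-\kappa g/16)$.

Deleting $\varepsilon\mu$ bids damages at most $\varepsilon g/c'$ groups. For small $\varepsilon$ this is at most $g/2$, and there are at most $\exp(\kappa g/32)$ possible sets of damaged groups. By a union bound the failure probability is at most $\exp(-\kappa g/32)$, which is at most $\exp(-\varepsilon\mu)$ for small $\varepsilon$. □

### 7.3 Winners cannot block the replacements

Fix $\varepsilon$ as in Lemma 5. Choose $\delta\in(0,1)$ with $r\gamma^2(2\delta)^d\le\varepsilon/8$. Choose a constant $U_0$ such that $U\ge U_0$ implies $\delta U\ge1$, $\ell\ge2/\delta$ and $\ell>12/\rho$. In this subsection we assume $U\ge U_0$.

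A bundle is *small* if none of its coordinates exceeds $\delta U$. A bid is *usable* in a scenario if it is free and has no sibling with a small bundle. Usable bids with small bundles have distinct owners, and this remains true if one further usable bid is added.

**Lemma 6** *There is a constant $C_0$ such that the following holds whenever $\mu=\mu(\Pi,B)\ge C_0L$. With probability at least $1-\exp(-\varepsilon\mu/(24r))$, in every scenario all but at most $\varepsilon\mu/2$ of the bids of $\Pi$ with bundles in $B$ are winners or usable.*

**Proof**: A bundle is small with probability at most $\gamma(2\delta)^d$. Count the bids of $\Pi$ that have a bundle in $B$ and a sibling with a small bundle. The count has mean at most $\varepsilon\mu/8$, and it is a sum over bidders of independent variables in $[0,r]$. It is therefore below $\varepsilon\mu/4$ with the stated probability.

Any other bid that is neither a winner nor usable belongs to a bidder who retracts or who wins a bundle that is not small. There are at most $r(k+dN/(\delta U))$ such bids. This is at most $\varepsilon\mu/4$ if $C_0$ is large. □

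A nonempty set $B$ of nonzero bundles is *regular* if $y\le2y'$ for all $y,y'\in B$. The pair $(\Pi,B)$ is *crowded* if, in some scenario, at least $\varepsilon\mu(\Pi,B)/2$ winners belong to $\Pi$ and have bundles in $B$.

An integer vector $\tau\ne0$ is *admissible* if its nonzero coordinates lie in $[2\ell/\rho,\ \delta\ell U/2]$. There are at most $\exp((d+1)\ell)$ admissible vectors. For each of them $B(\tau)$ is regular and consists of small bundles, and

$$|B(\tau)|\ge\prod_{i:\,\tau_i>0}\rho\tau_i/\ell .\tag{1}$$

**Lemma 7** *Let $c_1=\varepsilon/(48r)$. There is a constant $C_1\ge\max(C_0,1/\varepsilon)$ such that the following hold for every pool $\Pi$ and regular $B$ with $\mu=\mu(\Pi,B)\ge C_1L$.*

*(i) The pair $(\Pi,B)$ is crowded with probability at most $\exp(-c_1\mu)$.*

*(ii) If $B=B(\tau)$ with $\tau$ admissible, then with probability at least $1-3\exp(-c_1\mu)$, in every scenario $\tau$ has a realization by usable bids of $\Pi$.*

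**Proof**: For a given pair, (i) implies (ii). Indeed, if the pair is not crowded and the event of Lemma 6 holds, then in each scenario at most $\varepsilon\mu$ bids of $\Pi$ with bundles in $B$ are not usable. Lemma 5 allows us to delete these.

Let $c$ be given by Lemma 3 with $\theta=\varepsilon/(8\gamma)$; we may assume $c\le1$. Let $K=\lceil16/(c\rho)\rceil$. The constant $C_1$ is chosen after $K$. We prove (i), for all pools at once, by downward induction on the largest coordinate $\|B\|$ occurring in $B$.

Suppose first that $\|B\|>\delta U/(4K)$. By regularity, every member of $B$ uses more than $\delta U/(8K)$ units of one common item. At most $8KN/(\delta U)$ winners can have such bundles. This is less than $\varepsilon\mu/2$ for large $C_1$, so the pair is never crowded.

Now let $\|B\|\le\delta U/(4K)$. All members of $B$ have the same support $J$. Cut $B$ into a bounded number of *pieces*, in each of which every coordinate varies by a factor of at most $1+\rho$. In each piece fix a member $\sigma$, and apply Lemma 3 to $\Pi$ in the view $\psi_\sigma$. This produces a bounded number of cells and pools, none of them random.

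Call a bid of $\Pi$ *stray* if its bundle falls in a piece for which the bid is in the remainder. The expected number of stray bids is at most $\gamma\theta\mu=\varepsilon\mu/8$. So there are fewer than $\varepsilon\mu/4$ of them, except with probability $\exp(-\varepsilon\mu/24)\le\exp(-2c_1\mu)$.

Consider a piece with representative $\sigma$, one of its pools $\Pi'$, and an integer vector $\tau$ with

$$K\sigma/4\le\tau/\ell\le2K\sigma .\tag{2}$$

Such a $\tau$ is admissible, and $\|B(\tau)\|>2\|\sigma\|_\infty\ge\|B\|$. We have $|B|\le\prod_{i\in J}2\sigma_i$, so (1) gives

$$\mu(\Pi',B(\tau))\ge c\,(\rho K/8)^{|J|}\mu\ge2\mu .$$

By induction, (ii) applies to $(\Pi',B(\tau))$. Take a union bound over all pieces, pools and vectors $\tau$ satisfying (2). For a constant $C$, except with probability

$$\big(1+C\exp((d+1)\ell)\big)\exp(-2c_1\mu)\le\exp(-c_1\mu),$$

there are fewer than $\varepsilon\mu/4$ stray bids and all these instances of (ii) hold. The last inequality holds for large $C_1$.

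Suppose that these events hold and that $(\Pi,B)$ is nevertheless crowded in some scenario. Then at least $\varepsilon\mu/4$ winners in $\Pi$ with bundles in $B$ are not stray. There are boundedly many pieces and cells. So, for large $C_1$, some piece and one of its cells contain a set $Y$ of exactly $t=K\ell$ of these winners.

Apply Lemma 4 with $z_b=Q(b)$ and the pattern of this cell. The resulting vectors $\tau^j$ satisfy (2). Each therefore has a realization by usable bids from the pool of the corresponding centre. These bids have small bundles and hence distinct owners. Lemma 4 now supplies vectors that Lemma 2 forbids. □

### 7.4 The two theorems

**PROOF of Theorem 1:** We first record a deterministic fact. In any scenario there are at most $dN$ winners, so at most $r(dN+k)$ bids are not free. By Lemma 2,

$$\text{a bid of }G_k(S)\text{ is beaten on its bundle by at most }r(dN+k)\text{ bids for that same bundle.}\tag{3}$$

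Take $\Lambda=\lceil\max(8\ell/\rho^2,\ U_0)\rceil$ and $m=\lceil C_2L\ell^d\rceil$, where $C_2$ is a large constant. The bounds on size and time follow from Section 3.1. Also $N=U\cdot(N/U)\le\exp(L)$. It remains to bound the probability that a bid of $G_k(S)$ is rejected.

If $U<U_0$, every class is a single bundle. A rejected bid with a nonzero bundle is then beaten on it by $m$ bids for the same bundle. Since $N\le U_0L$, we have $m>r(dN+k)$ for large $C_2$, and (3) shows that the filter never errs. So assume $U\ge U_0$.

Fix a nonempty class, with data $J,q^0,\sigma$, and put $v=\prod_{i\in J}\sigma_i$, the empty product being 1. The class contains at most $v$ bundles. Define the *depth* of a bid as the largest integer $j\ge0$ such that the bid is $j$-covered in $S$ in each view of the class. Depth depends only on prices and arrival order, so it is not random. By Lemma 1, at most $2Aj$ bids have depth less than $j$. Let

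$$T=\lceil mV/(2\gamma v)\rceil\le mV .$$

We show that, with high probability, no bid of depth less than $T$ is rejected from this class, and no bid of depth at least $T$ with a bundle in this class belongs to $G_k(S)$.

*Bids of depth less than $T$.* For such a bid there is a view in which every pattern has a centre near which at most $T-1$ bids of $S$ beat it. The expected number of those bids with bundles in the class is at most $(T-1)\gamma v/V\le m/2$. Rejection requires at least $m$ of them, for one of at most $d+2$ patterns. Hence some bid of depth less than $T$ is rejected from this class with probability at most

$$2AT(d+2)\exp(-m/6).\tag{4}$$

*Bids of depth at least $T$.* Let $b$ have depth in $[2^jT,2^{j+1}T)$. In the view $\varphi$, fix a centre $u=(u_0,(u_i)_{i\in J})$ and a pool $\Pi_0$ of at least $2^jT$ bids that beat $b$ near $u$. If $J\neq\emptyset$, also fix a pattern in the view $\psi_\sigma$, and for each of its centres a pool of at least $2^jT$ bids that beat $b$ near that centre.

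Let $B_0$ be the set of integer vectors $y$ that agree with $q^0$ outside $J$ and satisfy

$$\Big|\frac{2u_0y_i}{\rho\sigma_i}-u_i\Big|\le4\rho\qquad(i\in J).$$

For $y\in B_0$, the vector $y^*=\big(u_0,(2u_0y_i/(\rho\sigma_i))_{i\in J}\big)$ is within $4\rho$ of $u$, and $\varphi(p)\cdot y^*=u_0\,p\cdot y$. Hence every bid of $\Pi_0$ beats $b$ on every $y\in B_0$.

The set $B_0$ is regular, and its members satisfy $\rho\sigma_i/4\le y_i\le\rho\sigma_i$ for $i\in J$. Coordinate $i\in J$ ranges over an interval of length at least $3\rho^2\sigma_i$, so $|B_0|\ge\rho^{2d}v$.

When $J\ne\emptyset$, consider also all integer vectors $\tau$ with

$$\sigma/4\le\tau\le U\mathbf 1\quad\text{and support }J.\tag{5}$$

There are at most $V$ of them. Each is admissible, and $|B(\tau)|\ge(\rho/(4\ell))^dv$ by (1). Consequently the mass of $\Pi_0$ on $B_0$, and the mass of each other pool on each such $B(\tau)$, is at least

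$$\mu_j=2^jc_2m/\ell^d$$

for a constant $c_2>0$. For large $C_2$ we have $\mu_0\ge C_1L$.

Let $\mu=\mu(\Pi_0,B_0)$. Except with probability $\exp(-\beta\mu/8)$, more than $\beta\mu/2>\varepsilon\mu$ bids of $\Pi_0$ have bundles in $B_0$. Combine this with Lemmas 6 and 7(i), and apply Lemma 7(ii) to the other pools. Except with probability $9V\exp(-c_1\mu_j)$, both of the following hold in every scenario:

(a) Some usable bid $b_0\in\Pi_0$ has its bundle in $B_0$.

(b) If $J\neq\emptyset$, every $\tau$ satisfying (5) has a realization by usable bids in each of the other pools.

Suppose that (a) and (b) hold, that $Q(b)$ lies in the class, and that $b$ wins in some scenario. Take $b_0$ as in (a). If $J=\emptyset$, then $Q(b_0)=Q(b)$, contrary to Lemma 2.

Otherwise $z_b=Q(b)-Q(b_0)$ lies between $(1-\rho)\sigma$ and $(1+\rho)\sigma$. Apply Lemma 4 with $Y=\{b\}$ and the chosen pattern. The resulting vectors satisfy (5), so (b) realizes them by usable bids with small bundles. None of these bids is $b_0$, since for $i\in J$ their $i$th coordinates are at most $3\sigma_i/\ell<\rho\sigma_i/4$. Together with $b_0$ they therefore have distinct owners. Adding $y_{bb_0}=Q(b_0)$ to the vectors of Lemma 4 again contradicts Lemma 2.

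At most $2^{j+2}AT$ bids have depth in $[2^jT,2^{j+1}T)$. So the probability that $G_k(S)$ contains a bid of depth at least $T$ with a bundle in this class is at most

$$\sum_{j\ge0}2^{j+2}AT\cdot9V\exp(-c_1\mu_j)=O\big(mV^2\exp(-c_1\mu_0)\big).\tag{6}$$

Finally, sum (4) and (6) over the fewer than $V$ classes. We have $\ln(mV^3)=O(L+\ln C_2)$, while both $m$ and $\mu_0$ are at least a constant multiple of $C_2L$. For large $C_2$ the total is at most $\exp(-aL)$. □

**PROOF of Theorem 2:** By (3), we always have $|G_k(S)|\le V(r(dN+k)+1)=O(\exp(2L))$. Theorem 1 with $a=2$ therefore gives $E|G_k(S)|=O(L\ell^{2d})$, which is the upper bound.

For the lower bound, all price vectors are $\mathbf 1$. At supply $q$, an allocation with total exactly $q$ then has the greatest possible revenue. Among such allocations, the rule chooses one whose last bid is as early as possible.

Let $b\le k+\lfloor N/U\rfloor$ have a nonzero bundle. Let the first $\min(k,b-1)$ bidders retract, and let $q$ be the total of the remaining bids up to and including $b$. Then $q\le N\mathbf 1$, and $b$ wins at supply $q$. Each bundle is nonzero with probability at least $\beta/2$, so $E|G_k(S)|=\Omega(N/U+k)$. This settles the case of bounded $U$, and from now on we take $U$ large.

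If $Q(b)$ is not the total of any set of earlier bids, then $b$ wins at supply $Q(b)$. We count such bids. Put

$$\lambda=\Big(\frac{\ln U}{4(d+1)}\Big)^{d+1}.$$

Let $s$ be a vector whose coordinates are powers of two in $[U^{1-1/(4d)},U]$. Define

$$H_s=\{q\in\mathbb Z^d:\ s_i/2<q_i\le s_i\text{ for all }i\},\qquad n_s=\Big\lfloor\frac{\lambda V}{\gamma\prod_i2s_i}\Big\rfloor .$$

For large $U$ we have $1\le n_s\le\sqrt U\le\min_is_i$. For $t\le n_s$, the number of $t$-tuples of bundles with total at most $s$ is at most

$$\prod_i\binom{s_i+t}t\le\prod_i\frac{(2s_i)^t}{t!}.$$

Each tuple occurs on a given set of $t$ bids with probability at most $(\gamma/V)^t$. Hence the expected number of subsets of the first $n_s$ bids with total at most $s$ is at most

$$\sum_{t\ge0}\frac{\lambda^t}{(t!)^{d+1}}\le\Big(\sum_{t\ge0}\frac{\lambda^{t/(d+1)}}{t!}\Big)^{d+1}=U^{1/4}.$$

For large $U$ this is at most $|H_s|/2$, since $|H_s|=\prod_i(s_i/2)\ge2^{-d}U^{3/4}$.

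The bundle of a bid $b\le n_s$ is independent of the earlier bundles. So, with probability at least $\beta|H_s|/(2V)$, it lies in $H_s$ and is not the total of any set of earlier bids. Summing over $b\le n_s$, the expected number of potential winners with bundles in $H_s$ is at least $\beta\lambda/(4^{d+1}\gamma)$. The sets $H_s$ are disjoint, and there are $\Omega(\log^dU)$ of them. Thus $E|G_k(S)|=\Omega(\log^{2d+1}U)$. □
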